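# Beyond a Single Shift Model: A Square-Root Law for Oracle-Efficient Integration of External Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

External controls can sharpen a randomized trial when a working model for the shift between the two populations is correct. Shan et al. (2026) use shrinkage to protect against a wrong model. Their guarantee concerns one model and one fixed distribution, and their estimator is generally not efficient. We consider $J$ candidate shift models, of which an unknown subset is correct. For any fixed accuracy, we construct an estimator that is approximately normal, correctly centred, and as precise as a ridge-regularized oracle that combines the correct models. The guarantee is uniform over distributions and needs no separation between correct and incorrect models. It holds at all sample sizes outside a distribution-dependent set amounting to $O(\sqrt{J\log J})$ doublings. No estimator can reduce this below order $\sqrt J$, and that order is attained when the models act on disjoint strata. For a fixed distribution and finitely many models, a staged version attains the oracle variance exactly and improves on the shrinkage estimator. For countably many models, the number of exceptional doublings can be made to grow arbitrarily slowly, but cannot always be kept finite.

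## 1 Introduction

Randomized controlled trials (RCTs) are often supplemented with external controls (ECs) from registries or earlier studies. The two populations usually differ, so borrowing requires a model for the difference. Shan et al. (2026) model the covariate and concept shifts and shrink the resulting estimator toward a trial-only estimator. Their Theorem 3 and Corollary 1 show that, at each fixed distribution, the combination is asymptotically normal and no less precise than its trial-only baseline.

That result has three limitations. When the shift model is correct, the estimator need not use all the information in it. When the model is correct for only part of the population, the whole gain is generally lost. Finally, a slightly wrong model can cause bias over an arbitrarily long range of sample sizes, even on the logarithmic scale.

A natural response is to offer many shift models, over different subpopulations, and to combine those that the data accept. The difficulty is that a wrong model may be too close to the truth to be rejected and still far enough to cause bias. Rather than exclude such models by assumption, we ask at how many sample sizes they can do harm. Each model is harmful only around the sample size at which its error becomes detectable, which suggests that $J$ models can spoil $J$ doublings of the sample size. We show that the answer is about $\sqrt J$.

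The contributions are as follows.

- We prove a finite-sample oracle guarantee for $J$ arbitrarily correlated models with unknown parameters. It holds uniformly over distributions, outside $O(\sqrt{J\log J})$ doublings, or $O(\sqrt J)$ for disjoint strata (Theorem 1).
- We attain the variance of an oracle that uses every correct, identified model (Theorem 2). This variance is no larger than that of the shrinkage estimator, and is strictly smaller in the known-shift setting simulated by Shan et al. (Propositions 1 and 2).
- We prove that every estimator can be made to fail on order $\sqrt J$ doublings, and that exceptional sample sizes are unavoidable for countable libraries (Theorem 3).

All proofs are in the appendices.

## 2 Preliminary

We observe $N$ independent copies of $O=(R,T,X,Y)\sim P$. Here $R=1$ marks the trial, $T$ is treatment, $X\in\mathbb R^p$ contains the covariates, and $Y=TY_1+(1-T)Y_0$. External subjects have $R=T=0$. We write $Pf=\mathrm E f(O)$, and $|\cdot|$ is the Euclidean norm.

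**Assumption 1.** (i) $T$ is independent of $(X,Y_0,Y_1)$ given $R=1$; (ii) $\pi=\mathrm{pr}(T=1\mid R=1)\in(0,1)$ is known; (iii) $\kappa=\mathrm{pr}(R=1)>0$ and $\mathrm E(RY^2)<\infty$.

Let $\tau_t=\mathrm E(Y_t\mid R=1)$ and $\mu_t(x)=\mathrm E(Y_t\mid x,R=1)$. The estimand is $\tau=e_1\tau_1+e_0\tau_0$, where $(e_1,e_0)$ is $(1,-1)$, $(1,0)$ or $(0,1)$. Put $\Delta=e_1\mu_1+e_0\mu_0$ and

$$
U=R\Big\{\frac{e_1TY}{\pi}+\frac{e_0(1-T)Y}{1-\pi}\Big\},\qquad \varphi=\frac{U-R\tau}{\kappa},
$$

so that $\tau=PU/\kappa$. The trial-only efficient influence function is

$$
\widetilde\psi=\frac{e_1RT(Y-\mu_1)}{\kappa\pi}+\frac{e_0R(1-T)(Y-\mu_0)}{\kappa(1-\pi)}+\frac{R(\Delta-\tau)}{\kappa},
$$

and the trial-only bound is $\widetilde B=P\widetilde\psi^2$. As in Shan et al., the shifts are described by

$$
k(x)=\mathrm{pr}(R=1\mid x),\qquad \rho(x,y)=\mathrm{pr}(R=1\mid x,y,T=0).
$$

We measure a set $\mathcal E$ of sample sizes by its *mass*

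$$
\ell(\mathcal E)=\sum_{N\in\mathcal E}\frac1N .
$$

One doubling $[N,2N)$ has mass about $\log2$, and $[1,M]$ has mass about $\log M$.

## 3 Exploitation of Many Candidate Shift Models

A *calibration model* $j$ is a finite or countable list of functions $g_{j1}(o;\theta),g_{j2}(o;\theta),\dots$, called its equations. Each is twice continuously differentiable in $\theta\in\Theta_j$. The set $\Theta_j$ is compact and convex with nonempty interior, or is a single point if there is no unknown parameter.

The model is *correct* at $P$ if all its equations have mean zero at some $\theta_j$. It is *regular* if, in addition, $\theta_j$ is unique and the mean Jacobian of some finite sublist has full column rank there. A *library* is a finite or countable collection of models.

For the main examples, let $u_l(x)$ and $w_l(x,y)$ enumerate the indicators of bounded open boxes with rational corners. For a set $B$ of covariate values, consider the lists

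$$
R(T-\pi)u_l,\qquad 1_B(X)\{R-k(X;\alpha)\}u_l,\qquad 1_B(X)(1-T)\{R-\rho(X,Y;\beta)\}w_l. \tag{1}
$$

The first list is the *design model* and is always correct. The other two are correct exactly when the working model for $k$, respectively $\rho$, holds on $B$.

Let $g_j^{(q)}$ denote the first $q$ equations of model $j$. Let $\mathcal C(P)$ be the closed span in $L^2(P)$ of all functions

$$
c^\top g_j^{(q)}(\cdot;\theta_j)\quad\text{with } j \text{ regular and } c^\top\partial_\theta Pg_j^{(q)}(\theta_j)=0 .
$$

The constraint on $c$ accounts for estimating $\theta_j$. The *oracle variance* is

$$
V(P)=\min_{f\in\mathcal C(P)}P(\varphi-f)^2 .
$$

It is the infimum of the optimally weighted method-of-moments variances over all identified finite subsystems of the regular models.

To compare with Shan et al., suppose their nuisance parameters $\vartheta$ are known or solve a smooth square system of estimating equations with a unique, nonsingular population root. Define the *comparison model* by stacking that system with their augmented and trial-only estimating functions, both evaluated at the same value $t$ of the estimand. Its parameter is $(\vartheta,t)$, and the population values are assumed interior.

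**Proposition 1.** *If the library contains the design model, then $V(P)\le\widetilde B$. If it also contains the comparison model, then $V(P)$ is at most the asymptotic variance in Theorem 3 of Shan et al. This holds for either of their trial-only baselines and for any working models.*

The oracle variance is explicit when specified shifts $(k^\circ,\rho^\circ)$ hold on part of the population. Put $\bar\rho(x)=\mathrm E(\rho\mid x,T=0)$ and, with $0/0=0$,

$$
\omega(x)=\frac{\mathrm{cov}\{\rho(Y-\mu_0),\rho\mid x,T=0\}}{\mathrm{var}(\rho\mid x,T=0)} .
$$

**Proposition 2.** *Let the library consist of the design model and, for each $B$ in a countable family of Borel sets, the model stating that $(k,\rho)=(k^\circ,\rho^\circ)$ on $B$. Let $A$ be the union of the sets whose model is correct. Then*

$$
\begin{aligned}
\widetilde B-V(P)={}&\frac{\mathrm E[1_A\,k(1-k)(\Delta-\tau)^2]}{\kappa^2}
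+\frac{e_0^2\,\mathrm E[1_A(1-T)\rho(1-\rho)(Y-\mu_0)^2]}{\kappa^2(1-\pi)^2}\\
&+\frac{e_0^2\,\mathrm E[1_A(1-T)\,\omega^2(\rho-\bar\rho)^2]}{\kappa^2(1-\pi)^2}.
\end{aligned}\tag{2}
$$

*Moreover, $V(P)$ is the semiparametric efficiency bound when $A$ and the shifts on $A$ are known. If $A=\mathbb R^p$ and the last term is positive, then $V(P)$ is strictly below the asymptotic variance of the shrinkage estimator with known shifts, correct outcome models and the efficient trial-only baseline.*

For $A=\mathbb R^p$, the first two terms of (2) are the gain in Proposition 1 of Shan et al. The third is additional. The numerator of $\omega$ equals $\bar\rho\,\mathrm{cov}\{\rho(X,Y_0),Y_0\mid X,R=1\}$. It is nonzero when $\rho$ is strictly monotone in $y$ and $Y_0$ is conditionally nondegenerate, as under the nonzero exponential tilts in their simulations.

## 4 Proposed Screened Estimator with a Uniform Guarantee

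In this section the library has $J$ models, and each $g_j$ is a finite vector. Define the envelope $F_j=\sup_\theta(|g_j|+|\partial_\theta g_j|+|\partial^2_\theta g_j|)$.

**Assumption 2.** For a given $K\ge1$, the dimensions of $g_j$ and $\Theta_j$ and the diameter of $\Theta_j$ are at most $K$. Also $\kappa\ge1/K$, $PU^4\le K$, $PF_j^2\le K$ and $PF_j^4\le KJ$.

Nothing is assumed about identification, correlation between models, or the size of their errors.

For a probability measure $Q$, let $\theta_j(Q)$ minimize $|Qg_j(\theta)|$, and let $\delta_j(Q)$ be the minimum. Define the identification index

$$
\iota_j(Q)=\inf_{\theta\ne\theta'}\Big\{|Qg_j(\theta)|+|Qg_j(\theta')|+\frac{|Qg_j(\theta)-Qg_j(\theta')|}{|\theta-\theta'|}\Big\}.
$$

Let $\Pi_j(Q)$ project onto the orthogonal complement of the columns of $\partial_\theta Qg_j(\theta_j(Q))$. With $\chi(u)=\min\{1,(2Ku-1)_+\}$, set

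$$
f_{j,Q}=\chi\{\iota_j(Q)\}\,\Pi_j(Q)\,g_j(\cdot;\theta_j(Q)).
$$

The projection removes the first-order effect of estimating $\theta_j$, and $\chi$ switches off poorly identified models. Without an unknown parameter, $\iota_j=\infty$ and $f_{j,Q}=g_j$.

Fix $\varepsilon\in(0,1/2)$. Use the first $m=\lceil\varepsilon N\rceil$ observations as a pilot sample, with empirical measure $\mathbb P_m$. We omit $Q$ when $Q=P$ and use a hat when $Q=\mathbb P_m$. The vectors $f$ and $\widehat f$ stack the $J$ blocks.

1. **Screen.** Keep $\widehat S=\{j:\sqrt m\,\widehat\delta_j\le\lambda\}$, where $\lambda=10K\sqrt{\log(4KJ/\varepsilon)}$.
2. **Combine.** Let $\widehat\kappa=\mathbb P_mR$, $\bar\tau=\mathbb P_mU/\widehat\kappa$ and $\widehat\varphi=(U-R\bar\tau)/\widehat\kappa$. Among vectors whose blocks vanish outside $\widehat S$, let $\widehat c$ minimize
$$\widehat L(c)=\mathbb P_m(\widehat\varphi-c^\top\widehat f)^2+\varepsilon|c|^2 .$$
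3. **Estimate.** Report
$$
\check\tau=\bar\tau+\frac1{N-m}\sum_{i>m}(\widehat\varphi-\widehat c^\top\widehat f)(O_i),\qquad \widehat v=\mathbb P_m(\widehat\varphi-\widehat c^\top\widehat f)^2 .
$$

Both outputs are set to zero if a denominator vanishes. The benchmark knows which models are correct:

$$
V_\varepsilon(P)=\min\big\{P(\varphi-c^\top f)^2+\varepsilon|c|^2:\ c_j=0\text{ whenever }\delta_j>0\big\}.
$$

We write $V_0(P)$ for the same minimum without the penalty.

**Theorem 1.** *There is a constant $C$, depending only on $K$, such that the following holds for every $P$ satisfying Assumptions 1 and 2. Let $N_0=C(J/\varepsilon)^{20}$.*

*(i) For every $N\ge N_0$, $\ \mathrm E\min\{1,(\widehat v-V_\varepsilon(P))_+\}\le C\varepsilon$.*

*(ii) There is a finite set $\mathcal E(P)$, containing all $N<N_0$, with*

$$
\ell\{\mathcal E(P)\}\le C\varepsilon^{-2}\sqrt{J\log(J/\varepsilon)},
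$$

*such that for every $N\notin\mathcal E(P)$,*

$$
\mathrm E\min\big\{1,\ |\sqrt N(\check\tau-\tau)-\widehat v^{1/2}Z_N|\big\}\le C\varepsilon .
$$

*Here $Z_N$ is standard normal, independent of $\widehat v$, and defined on an extension of the probability space.*

*(iii) If $N\ge N_0$ and no $\delta_j$ lies in $(0,4\lambda/\sqrt m]$, then $N\notin\mathcal E(P)$ and $\mathrm E\min\{1,(V_0(P)-\widehat v)_+\}\le C\varepsilon$.*

*(iv) Suppose the models act on disjoint strata, meaning that for each $o$ at most one of the functions $g_j(o;\cdot)$ is nonzero. With the choice $\lambda=\varepsilon^{-1/2}$, parts (i) and (ii) hold with $\ell\{\mathcal E(P)\}\le C\varepsilon^{-5/2}\sqrt J$.*

Theorem 1 bounds the mass of the exceptional set uniformly in $P$, although its location depends on $P$. Outside that set, the interval $\check\tau\pm(z_{1-\alpha/2}\widehat v^{1/2}+\sqrt\varepsilon)/\sqrt N$ has coverage at least $1-\alpha-C\sqrt\varepsilon$.

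The square root comes from the ridge penalty. A wrong model can carry a large coefficient only if discarding it raises the penalized variance appreciably. As $N$ grows, the wrong models are discarded in turn, and the total rise is at most $P\varphi^2$. They therefore share one fixed budget.

**Remark 1.** The following order-of-magnitude calculation is for comparison only. If the augmented estimator of Shan et al. has a small bias $b>0$, their shrinkage estimator with tuning constant $\gamma$ retains a standardized bias of order $z/(1+N^{-\gamma}z^4)$, where $z=\sqrt N b$. This is large for $1\ll z\ll N^{\gamma/3}$. These sample sizes have mass about $\frac{4\gamma}{3-2\gamma}\log(1/b)$, which is unbounded over distributions even with one model.

## 5 Proposed Staged Estimator with Oracle Efficiency

We now allow countably many models, each with countably many equations. At stage $s$, the estimator of Section 4 is applied to the first $s$ equations of the first $s$ models, with $K_s\to\infty$ and $\varepsilon_s\to0$. Stage $s$ is used when $N_s\le N<N_{s+1}$. The schedule is given in Appendix C and does not depend on $P$.

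**Assumption 3.** $PU^4<\infty$, and the envelope of each equation has a finite fourth moment. All but finitely many of these envelopes are bounded functions.

The equations in (1) have bounded envelopes whenever the working models and their first two parameter derivatives are jointly continuous.

**Theorem 2.** *Let $\Lambda$ be any nonnegative, nondecreasing function with $\Lambda(M)\to\infty$. The schedule can be chosen so that the following holds for every $P$ satisfying Assumptions 1 and 3.*

*(i) We have $(\widehat v-V(P))_+\to0$ in probability. There is a set $\mathcal E(P)$ with $\ell\{\mathcal E(P)\cap[1,M]\}\le\Lambda(M)$ for all $M$, such that*

$$
\sqrt N(\check\tau-\tau)=\widehat v^{1/2}Z_N+o_p(1)\qquad(N\to\infty,\ N\notin\mathcal E(P)),
$$

*with $Z_N$ as in Theorem 1.*

*(ii) If only finitely many models are incorrect at $P$, and in particular if the library is finite, then along all sample sizes*

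$$
\sqrt N(\check\tau-\tau)\xrightarrow{d}\mathcal N\{0,V(P)\},\qquad \widehat v\xrightarrow{p}V(P).
$$

Together with Propositions 1 and 2, part (ii) gives the conclusions of Theorem 3 and Corollary 1 of Shan et al. with the oracle variance in place of theirs. It requires no outcome model and no smoothness of $\mu_t$. It also keeps the gain from every subpopulation in the library on which a shift model is regular.

Part (i) permits, for example, all rational boxes in Proposition 2. The set $A$ is then the largest open set on which the specified shifts hold almost surely. No condition is placed on its boundary or on how fast the true shifts depart from the specified ones outside it.

## 6 Necessity of the Exceptional Sample Sizes

The lower bounds already hold in a simple trial. Let $\kappa=\pi=1/2$, and let $X$ be uniform on $[0,1)$ and independent of $(R,T)$. Treated outcomes are zero. Control outcomes take values $\pm1$, with conditional mean $\mu$ in the trial and $\nu(X)$ externally. Call this law $P_{\mu,\nu}$. The estimand is $\tau=\tau_0=\mu$, which is minus the treatment effect.

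For an interval $B$ of length $|B|$, exchangeability on $B$ gives the equation

$$
g_B=|B|^{-1/2}1_B(X)(1-T)(R-1/3)Y .
$$

Use one model for each of $J$ equal intervals. Assumption 2 then holds with $K=4$. Let $\mathcal Q_J$ consist of the laws with $|\mu|,|\nu|\le1/4$ for which $\nu$ is constant on each interval and equals $\mu$ on a set $A$ of length $a\ge7/8$. A direct calculation gives

$$
P\{\varphi-4\cdot1_A(1-T)(R-1/3)Y\}^2\le4-\tfrac83a+\tfrac23\mu^2<\tfrac74 .
$$

Hence $V_\varepsilon(P)\le7/4+16\varepsilon$ on $\mathcal Q_J$. For any $\epsilon>0$, Theorem 1 with small enough $\varepsilon$ therefore provides an estimator $\widehat\tau$ that satisfies, outside its exceptional set,

$$
\mathrm{pr}_P\big(\sqrt N|\widehat\tau-\tau|>t+1\big)\le e^{-t^2/4}+\epsilon\quad\text{for all }t\ge0. \tag{3}
$$

The next result limits even this weak consequence of oracle efficiency.

**Theorem 3.** *There are absolute constants $\epsilon_0,c_0>0$ such that the following holds for every sequence of estimators $\widehat\tau$.*

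*(i) For all integers $J$ and $1\le L\le c_0\sqrt J$, there is $P\in\mathcal Q_J$ at which (3), with $\epsilon=\epsilon_0$, fails on a set of sample sizes $N\le4^LJ$ of mass at least $L/80$.*

*(ii) Suppose that, for every $\epsilon>0$ and every $P\in\bigcup_s\mathcal Q_{2^s}$, (3) fails only on a set of finite mass. Then there are a law $P_{\mu,\nu}$, a set $\mathcal N$ of infinite mass, and numbers $t_N\to\infty$, such that*

$$
\mathrm{pr}\big(\sqrt N|\widehat\tau-\tau|\ge t_N\big)\ge1/40\qquad(N\in\mathcal N).
$$

Part (i) shows that the order $\sqrt J$ in Theorem 1(iv) is optimal, and that Theorem 1(ii) is optimal in $J$ up to $\sqrt{\log J}$. Part (ii), applied to the library of all dyadic intervals, shows that Theorem 2(i) cannot hold with $\ell\{\mathcal E(P)\}<\infty$ at every $P$.

**Corollary 1.** *Fix $K\ge4$ and a sufficiently small $\varepsilon$, and let $J=\lceil(\log M)^a\rceil$ with $a>0$. The error bounds in Theorem 1(i) and (ii) can be achieved for all libraries of $J$ models, with $\sup_P\ell\{\mathcal E(P)\cap[1,M]\}=o(\log M)$, if and only if $a<2$.*

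Sufficiency follows from Theorem 1. Necessity follows from Theorem 3(i), with $L$ a small multiple of $\log M$.

## 7 Conclusions

**Related work.** The setting and the functions $k$ and $\rho$ are from Shan et al. (2026). Efficiency under moment restrictions goes back to Chamberlain (1987). Li et al. (2025) and Graham et al. (2024) develop efficiency theory for data fusion, and Proposition 2 is a projection calculation of that kind.

Andrews (1999), Liao (2013) and Cheng and Liao (2015) select valid moments, and Gao et al. (2025) select compatible external controls. Oracle efficiency in that literature rests on consistent selection, which needs invalid restrictions to be detectably wrong. Van der Laan et al. (2023) replace consistent selection by conditions on how well the selected model approximates an oracle model.

Leeb and Pötscher (2008) show that oracle properties fail to be uniform. Bickel (1984), Armstrong et al. (2025) and, for external controls, Yao and Yin (2026) respond by trading efficiency against worst-case risk at a given sample size.

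Assessing performance across sample sizes is familiar from cumulative risk (Barron and Hengartner, 1998; van Erven et al., 2012), and staged testing of countably many hypotheses appears in Cover (1973). Our proofs also use standard tools: Neyman orthogonalization, energy increments, the second-moment method for mixtures (Ingster and Suslina, 2003), and a gliding-hump construction.

**Position of this work in the literature.** To our knowledge, the square-root law for exceptional sample sizes is new, in both its upper and lower bounds. It replaces separation assumptions by a bound on how often their failure matters.

Several limitations remain. We do not know whether the factor $\sqrt{\log J}$ is needed for overlapping models. The constants are conservative, and we report no numerical study. We assume four moments and smooth estimating equations computed from one i.i.d. sample, whereas Shan et al. start from any jointly asymptotically normal pair of estimators.

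## Appendix A: Proofs for Section 3

Combinations of box indicators are dense in $L^2$ of every finite Borel measure. Thus the design model puts every square-integrable function $R(T-\pi)u(X)$ in $\mathcal C(P)$.

**Proof of Proposition 1.** We have

$$
\varphi-\widetilde\psi=\frac{R(T-\pi)}{\kappa}\Big\{\frac{e_1\mu_1}{\pi}-\frac{e_0\mu_0}{1-\pi}\Big\}\in\mathcal C(P),
$$

so $V(P)\le\widetilde B$. The arm means and the trial-only doubly robust estimator likewise have influence functions of the form $\varphi-R(T-\pi)u(X)$. If the augmented estimator is inconsistent, the shrinkage variance equals the baseline variance, and the claim follows.

Otherwise the comparison model is regular. Write $g$ for its equations and $\Gamma$ for their mean Jacobian. Each of the two estimators is the last coordinate of the solution of a square subsystem. Its influence function is therefore $-a^\top g$ for some $a$ with $a^\top\Gamma=(0,\dots,0,1)$. The difference of the two influence functions is $c^\top g$ with $c^\top\Gamma=0$, so it lies in $\mathcal C(P)$. Every affine combination of them thus belongs to $\varphi+\mathcal C(P)$ and has variance at least $V(P)$. ∎

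**Proof of Proposition 2.** Here $\mathcal C(P)$ is the closed span of

$$
R(T-\pi)u(X),\qquad 1_A(R-k)u(X),\qquad 1_A(1-T)(R-\rho)w(X,Y) \tag{4}
$$

over bounded $u,w$. By truncation it contains all square-integrable functions of these forms. Put $e=e_0/\{\kappa(1-\pi)\}$ and

$$
W_1=1_A(R-k)(\Delta-\tau)/\kappa,\quad W_2=e1_A(1-T)(R-\rho)(Y-\mu_0),\quad W_3=e1_A(1-T)\omega(\rho-\bar\rho).
$$

These are square-integrable, the last because it is a conditional projection of $e1_A(1-T)\rho(Y-\mu_0)$. Clearly $W_1,W_2\in\mathcal C(P)$. Since $\bar\rho=k(1-\pi)/(1-k\pi)$,

$$
(1-T)(\rho-\bar\rho)=\{1-(1-\bar\rho)\pi\}(R-k)-(1-\bar\rho)R(T-\pi)-(1-T)(R-\rho).
$$

Hence $W_3\in\mathcal C(P)$ as well.

Let $\psi^*=\widetilde\psi-W_1-W_2-W_3$ and $D=\rho(Y-\mu_0)-\omega(\rho-\bar\rho)$. Off $A$ we have $\psi^*=\widetilde\psi$. On $A$,

$$
\psi^*=\frac{e_1RT(Y-\mu_1)}{\kappa\pi}+e(1-T)D+\frac{k(\Delta-\tau)}{\kappa}.
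$$

The definitions of $\mu_0$ and $\omega$ give $\mathrm E(D\mid X,T=0)=0$ and $\mathrm E(RD\mid X,T=0)=\mathrm E(\rho D\mid X,T=0)=0$. Therefore $\mathrm E\{(1-T)D\mid X,R,T\}=0$.

It follows that $\mathrm E(\psi^*\mid X,R,T)$ depends only on $X$ on $A$, and only on $(X,R)$ off $A$. So $\psi^*$ is orthogonal to the first two families in (4). On $A\cap\{T=0\}$ it is a function of $(X,Y)$, so it is orthogonal to the third. Thus $\psi^*$ is the projection of $\varphi$ onto $\mathcal C(P)^\perp$, and

$$
\widetilde B-V(P)=P(W_1+W_2+W_3)^2 .
$$

The sum $W_2+W_3=e1_A(1-T)\{R(Y-\mu_0)-D\}$ has mean zero given $(X,R,T)$, so it is orthogonal to $W_1$. Also $W_2\perp W_3$, by conditioning on $(X,Y,T)$. This proves (2).

The model with known shifts on $A$ is defined by requiring the functions (4) to have mean zero. Its scores are orthogonal to $\mathcal C(P)$, so $\psi^*$ is a gradient. Conversely, every bounded centred $s\perp\mathcal C(P)$ is the score of the submodel $(1+ts)\,dP$.

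To approximate $\psi^*$ by such scores, repeat its construction with a truncated outcome, leaving $\rho(X,Y)$ unchanged. The resulting projections converge to $\psi^*$ in $L^2(P)$. Multiplying their $D$ term by $1\{|\omega|\le M\}$ makes them bounded and preserves centring and orthogonality. Letting $M\to\infty$ shows that $\psi^*$ lies in the tangent space. It is therefore the efficient influence function.

Finally, under the conditions of the last claim, Theorems 2 and 3 of Shan et al. give the shrinkage estimator the variance of $\widetilde\psi-a(W_1+W_2)$ for a scalar $a$. Equality with $V(P)$ would force $(1-a)(W_1+W_2)+W_3=0$. Restricting to $T=1$ gives $(1-a)k(1-k)(\Delta-\tau)=0$ almost surely, so $(1-a)W_1=0$. Since $W_2\perp W_3$, we would then have $W_3=0$, a contradiction. ∎

## Appendix B: Proof of Theorem 1

Constants $C$ depend only on $K$. Assume $N\ge N_0$, with the constant in $N_0$ sufficiently large, and put $r=m^{-1/3}$. Then $\lambda/\sqrt m\le r$ for both choices of $\lambda$. We use two published facts.

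**(F1)** If $a(\cdot;\theta)$, $\theta\in\Theta_j$, is bounded by $F$ and is $F$-Lipschitz in $\theta$, then $\mathrm E\sup_\theta|(\mathbb P_m-P)a|^2\le C\,PF^2/m$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

**(F2)** For centred i.i.d. $G_i$ with variance $\sigma^2$, the Wasserstein-1 distance between $n^{-1/2}\sum_{i\le n}G_i$ and $\mathcal N(0,\sigma^2)$ is at most $\mathrm E|G|^3/(\sigma^2\sqrt n)$ (Goldstein, 2010). It is also at most $2\sigma$, and hence at most $2\|G\|_3\,n^{-1/6}$.

### B.1 The pilot sample

**Lemma 1.** *Let $I=\{j:\iota_j>1/(4K)\}$. There is a pilot event $\Omega$ of probability at least $1-\varepsilon$ on which the following hold.*

*(a) $\widehat f_j=f_j=0$ for $j\notin I$.*

*(b) $|P\widehat\varphi|\le Cr$ and $|\bar\tau+P\widehat\varphi-\tau|\le Cr^2$. For $j\in\widehat S\cap I$, $\delta_j\le2r$ and $|P\widehat f_j|\le\delta_j+Cr^2$.*

*(c) For $c$ supported on $\widehat S\cap I$, the quantities $\mathbb P_m(\widehat\varphi-c^\top\widehat f)^2$, $P(\widehat\varphi-c^\top\widehat f)^2$ and $P(\varphi-c^\top f)^2$ differ by at most $CJr(1+|c|^2)$.*

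*(d) For the threshold in Step 1 and $j\in I$,*

$$
\delta_j\le\lambda/(2\sqrt m)\ \Longrightarrow\ j\in\widehat S\ \Longrightarrow\ \delta_j\le2\lambda/\sqrt m .
$$

*Proof.* Require $|(\mathbb P_m-P)a|\le r$ for each of the following functions $a$:

- $g_j(\theta)$ and $\partial_\theta g_j(\theta)$, uniformly in $\theta$;
- $R$, $U$, $U^2$ and $F_j^2$;
- every product of two coordinates of $(\varphi,f)$.

There are at most $CJ^2$ requirements. By Assumption 2 and (F1), each deviation has second moment at most $CJ/m$. So all of them hold except with probability $CJ^3m^{-1/3}\le\varepsilon/2$.

On this event $|\widehat\iota_j-\iota_j|\le3r$, which gives (a). Also $|\bar\tau-\tau|\le Cr$, $P\widehat\varphi=\kappa(\tau-\bar\tau)/\widehat\kappa$, and

$$
\bar\tau+P\widehat\varphi-\tau=(\bar\tau-\tau)(1-\kappa/\widehat\kappa).
$$

This gives the first part of (b).

For $j\in\widehat S\cap I$ we have $\delta_j\le|Pg_j(\widehat\theta_j)|\le2r$. If $\widehat\theta_j\ne\theta_j$, then $\iota_j\le4r+4r/|\widehat\theta_j-\theta_j|$. Hence $|\widehat\theta_j-\theta_j|\le Cr$.

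Letting $\theta'\to\theta$ in the definition of $\iota_j$ shows that the least singular value of $\partial_\theta Pg_j(\theta)$ is at least $\iota_j-2|Pg_j(\theta)|$. This holds in the interior of $\Theta_j$, and everywhere by continuity. At $\theta_j$ the bound is at least $1/(8K)$. The matrix $\widehat\Gamma_j=\partial_\theta\mathbb P_mg_j(\widehat\theta_j)$ is within $Cr$ of $\partial_\theta Pg_j(\theta_j)$, so $|\widehat\Pi_j-\Pi_j|\le Cr$. Taylor's formula gives

$$
Pg_j(\widehat\theta_j)=Pg_j(\theta_j)+\widehat\Gamma_j(\widehat\theta_j-\theta_j)+O(r^2).
$$

Since $\widehat\Pi_j\widehat\Gamma_j=0$, the rest of (b) follows.

The same bounds give $|\widehat f_j-f_j|\le CrF_j$ and $|\widehat\varphi-\varphi|\le Cr(1+|U|)$. Under both $P$ and $\mathbb P_m$, the two residuals in (c) therefore have $L^2$ norms at most $C(1+\sqrt J|c|)$ and $L^2$ distance at most $Cr(1+\sqrt J|c|)$. Together with the requirement on products, this proves (c).

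For (d), require also that $|(\mathbb P_m-P)g_j(\theta_j)|\le\lambda/(4\sqrt m)$ for all $j$. By (F2), a coordinate of $\sqrt m(\mathbb P_m-P)g_j(\theta_j)$ exceeds $t+1$ in absolute value with probability at most $e^{-t^2/(2K)}+CJ^{1/4}m^{-1/6}$. Take $t=\sqrt{2K\log(4KJ/\varepsilon)}$, so that $\sqrt K(t+1)\le\lambda/4$. A union bound shows that the added requirement fails with probability at most $\varepsilon/2$.

Now $\widehat\delta_j\le\delta_j+\lambda/(4\sqrt m)$, which gives the first implication. For $j\in\widehat S\cap I$, the requirement on derivatives gives $|(\mathbb P_m-P)\{g_j(\widehat\theta_j)-g_j(\theta_j)\}|\le Cr^2$. Thus

$$
\delta_j\le|Pg_j(\widehat\theta_j)|\le\frac{5\lambda}{4\sqrt m}+Cr^2\le\frac{2\lambda}{\sqrt m}.\qquad∎
$$

### B.2 Variance and normal approximation

Let $L(c)=P(\varphi-c^\top f)^2+\varepsilon|c|^2$, and let $H(S)$ be its minimum over vectors supported on $S$. Then $0\le H(S)\le P\varphi^2\le C$, and $H$ decreases as $S$ grows. Write $S(u)=\{j:\delta_j\le u\}$.

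Work on $\Omega$. By Lemma 1(a), all minimizers vanish outside $I$. Comparison with $c=0$ shows that they, including $\widehat c$, satisfy $|c|^2\le C/\varepsilon$. For such vectors the error in Lemma 1(c) is at most

$$
\eta=(\varepsilon/J)^5 .
$$

By Lemma 1(d), the minimizer for $S(0)$ is feasible in Step 2. Hence $\widehat v\le\widehat L(\widehat c)\le V_\varepsilon(P)+\eta$, which proves (i). Under the condition of (iii), $\widehat c$ is supported on $S(0)$, so $\widehat v\ge V_0(P)-\eta$.

Condition on the pilot and put $G=\widehat\varphi-\widehat c^\top\widehat f$. Lemma 1(b) and (c) give

$$
|PG|\le Cr\sqrt{J/\varepsilon},\qquad |\mathrm{var}\,G-\widehat v|\le2\eta,\qquad \widehat v\le C,\qquad \|G\|_3\le CJ/\sqrt\varepsilon .
$$

The conditional bias of $\check\tau$ is at most $\sum_j|\widehat c_j|\delta_j+Cr^2\sqrt{J/\varepsilon}$ in absolute value. Also $N/(N-m)=1+O(\varepsilon)$.

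Apply (F2) to the remaining observations and use the conditional quantile coupling. This produces a standard normal $Z_N$, independent of the pilot, such that on $\Omega$

$$
\mathrm E\big[\,|\sqrt N(\check\tau-\tau)-\widehat v^{1/2}Z_N|\ \big|\ \text{pilot}\big]\le C\varepsilon+\sqrt N\sum_j|\widehat c_j|\delta_j. \tag{5}
$$

### B.3 Counting the exceptional sample sizes

For $i\in\mathbb Z$, define

$$
H_i=H\{S(2^{-i})\},\qquad \mathcal D_i=\{j:2^{-i-1}<\delta_j\le2^{-i}\},\qquad n_i=\#\mathcal D_i .
$$

The sequence $H_i$ is nondecreasing and lies in $[0,C]$, and $\sum_in_i\le J$.

Let $i=i(N)$ satisfy $2^{-i-1}<2\lambda/\sqrt m\le2^{-i}$. By Lemma 1(d),

$$
S(2^{-i-3})\cap I\subseteq\widehat S\cap I\subseteq S(2^{-i}).
$$

For $l\ge0$, let $c^{(l)}$ be the population minimizer for $S(2^{-i-l-3})$. It is feasible in Step 2 and vanishes on $\mathcal D_{i+l}$. Strong convexity of $\widehat L$ gives the key inequality

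$$
\varepsilon\sum_{j\in\mathcal D_{i+l}}|\widehat c_j|^2\le\varepsilon|\widehat c-c^{(l)}|^2\le\widehat L(c^{(l)})-\widehat L(\widehat c)\le H_{i+l+3}-H_i+2\eta .
$$

We have $\sqrt N\,2^{-i}\le4\lambda/\sqrt\varepsilon$. Applying Cauchy–Schwarz within each $\mathcal D_{i+l}$ therefore yields

$$
\sqrt N\sum_j|\widehat c_j|\delta_j\le\frac{4\lambda}{\varepsilon}\big(b_i+2\sqrt{2J\eta}\big)\le\frac{4\lambda}{\varepsilon}b_i+C\varepsilon, \tag{6}
$$

where

$$
b_i=\sum_{l\ge0}2^{-l}\sqrt{n_{i+l}(H_{i+l+3}-H_i)} .
$$

The sequence $b_i$ is deterministic and does not depend on $N$. Telescoping gives $\sum_i(H_{i+l+3}-H_i)\le C(l+3)$. A second application of Cauchy–Schwarz gives

$$
\sum_ib_i\le\sum_{l\ge0}2^{-l}\sqrt{CJ(l+3)}\le C\sqrt J .
$$

Define

$$
\mathcal E(P)=\{N<N_0\}\cup\{N\ge N_0:b_{i(N)}>\varepsilon^2/\lambda\}.
$$

Outside this set, (5), (6) and $\mathrm{pr}(\Omega^c)\le\varepsilon$ give the approximation in (ii).

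At most $C\lambda\varepsilon^{-2}\sqrt J$ indices $i$ have $b_i>\varepsilon^2/\lambda$. The sample sizes $N\ge N_0$ with a given index lie within a factor $8$ of each other, so their mass is at most $4$. The initial segment has mass at most $C\log(J/\varepsilon)$. This proves the mass bound.

Finally, $b_{i(N)}=0$ if no $\delta_j$ lies in $(0,4\lambda/\sqrt m]$. Hence $\mathcal E(P)$ is finite, and the proof of (iii) is complete.

### B.4 Disjoint strata

Now let $\lambda=\varepsilon^{-1/2}$. Lemma 1(a)–(c) and (5) remain valid.

The objective $L$ separates across models. If $c^\circ$ is its unconstrained minimizer, then its minimizer on $S$ is the restriction $c^\circ_S$. Moreover $H(S)=P\varphi^2-\sum_{j\in S}a_j$, with $a_j\ge0$ and $\sum_ja_j\le C$. On $\Omega$, Lemma 1(c) and strong convexity give

$$
\widehat v\le H(\widehat S)+\eta,\qquad \varepsilon|\widehat c-c^\circ_{\widehat S}|^2\le2\eta .
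$$

By (F1), $\mathrm E\,m(\widehat\delta_j-\delta_j)^2\le C$. A correct model is thus discarded with probability at most $C/\lambda^2=C\varepsilon$. Summing against the $a_j$ proves (i).

Put $z_j=\sqrt m\,\delta_j$. The same moment bound gives $\mathrm{pr}(j\in\widehat S)\le C\min(1,\lambda^2/z_j^2)$. Therefore

$$
\mathrm E\Big[1_\Omega\sqrt N\sum_j|\widehat c_j|\delta_j\Big]\le CB_N+\frac{C\lambda\sqrt{J\eta}}{\varepsilon},\qquad B_N=\varepsilon^{-1/2}\sum_j|c_j^\circ|\min(z_j,\lambda^2/z_j).
$$

The second term is at most $C\varepsilon$. Summing geometric series over doublings gives $\sum_{N\ge N_0}N^{-1}\min(z_j,\lambda^2/z_j)\le C\lambda$. Since $\sum_j|c^\circ_j|\le C\sqrt{J/\varepsilon}$, it follows that $\sum_{N\ge N_0}B_N/N\le C\varepsilon^{-3/2}\sqrt J$.

The set $\{N<N_0\}\cup\{N\ge N_0:B_N>\varepsilon\}$ therefore has mass at most $C\varepsilon^{-5/2}\sqrt J$. It is finite because $B_N\to0$. With (5), this proves (iv). ∎

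## Appendix C: Proof of Theorem 2

**The schedule.** Choose $K_s$ larger than the dimensions and diameters at stage $s$. Require also $K_s\ge(s+\Sigma_s)^4$, where $\Sigma_s$ is the sum of the suprema of the bounded envelopes used at that stage. Any $P$ satisfying Assumptions 1 and 3 then satisfies Assumption 2 at all large stages.

Choose $\varepsilon_s\le1/(s+2)$ so that the error bounds of Theorem 1 are at most $1/s$. Let $\lambda_s$ be the threshold and $M_s$ the mass bound at that stage. Choose an increasing sequence $N_s$, each term exceeding that stage's value of $N_0$, with

$$
4\lambda_s/\sqrt{\varepsilon_sN_s}\le1/s,\qquad \Lambda(N_s)\ge M_1+\dots+M_s .
$$

**Part (i).** At each stage where Assumption 2 holds, intersect its exceptional set with $[N_s,N_{s+1})$. Let $\mathcal E(P)$ be the union of these sets. The mass bound and the normal approximation follow from Theorem 1. It remains to show that $\limsup_sV_{\varepsilon_s}(P)\le V(P)$, where the left side refers to the stage-$s$ library.

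Let $j$ be regular. A sublist with full rank has $\theta_j$ as its only zero in a neighbourhood of $\theta_j$. By compactness, finitely many further equations exclude all other zeros.

For this enlarged sublist $\iota_j>0$. Otherwise a minimizing sequence $(\theta,\theta')$ would converge to $(\theta_j,\theta_j)$ with difference quotients tending to zero, contradicting full rank. Adding equations can only increase $\iota_j$, so $\chi(\iota_j)=1$ at all large stages.

Every finite combination of the generators of $\mathcal C(P)$ is therefore of the form $c^\top f$ at all large stages, with a fixed $c$ padded by zeros. Since $\varepsilon_s|c|^2\to0$, the claim follows.

**Part (ii).** For an incorrect model, $\delta_j$ is nondecreasing in the stage and is eventually positive, by compactness. With finitely many incorrect models, these values are eventually bounded below by one positive constant. Theorem 1(iii) therefore applies at all large $N$.

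At such a stage, suppose $\delta_j=0$ and $\chi(\iota_j)>0$. Then model $j$ is correct, its zero is unique, and its Jacobian has full rank. The coordinates of $f_j$ thus lie in $\mathcal C(P)$, and so $V_0(P)\ge V(P)$. Together with (i), this gives $\widehat v\to V(P)$ in probability and the stated normal limit. ∎

## Appendix D: Proof of Theorem 3

The idea is to move both control means together on most strata, and to move the external mean in the opposite direction on about $\sqrt J$ random strata. The result is hard to distinguish from a change in the trial mean alone.

**Lemma 2.** *There is an absolute constant $h_0\ge1$ with the following property. Let $h\ge h_0$, $p=50h^2/\sqrt J\le1$, $0<s\le p/4$, $|\mu|,|\nu|\le1/4$ and $h^2\le Ns^2<4h^2$. Let $\xi(x)$ take independent Bernoulli$(p)$ values on the $J$ intervals, and put*

$$
\zeta=s(1-\xi/p),\qquad P_\xi=P_{\mu+s,\,\nu+\zeta}.
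$$

*If (3) holds at $P_{\mu,\nu}$ and $N$ with $\epsilon=e^{-h^2}$, then with probability at least $1/20$ over $\xi$,*

$$
\mathrm{pr}_{P_\xi}\big(\sqrt N|\widehat\tau-\mu-s|\ge h/10\big)\ge1/20. \tag{7}
$$

*Proof.* Write $P=P_{\mu,\nu}$, $Q=P_{\mu+s,\nu}$, $z=\sqrt N s$ and $E=\{\widehat\tau>\mu+0.9s\}$. By (3) and $z<2h$,

$$
P^N(E)\le2\exp\{-(0.9z-1)^2/4\}.
$$

The Kullback–Leibler divergence between two sign variables whose means lie in $[-1/2,1/2]$ and differ by $s$ is at most $2s^2/3$. Trial controls have probability $1/4$, so $\mathrm{KL}(Q^N\|P^N)\le z^2/6$. The data-processing inequality gives

$$
Q^N(E)\le\frac{z^2/6+\log2}{(0.9z-1)^2/4-\log2}\le0.85
$$

once $h_0$ is large, because the ratio tends to $0.823\ldots$ as $z\to\infty$.

Let $\bar P=\mathrm E_\xi P_\xi^N$, and let $\zeta'$ be an independent copy of $\zeta$. Write $\zeta_j$ for the value of $\zeta$ on the $j$th interval $B_j$. Then

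$$
1+\chi^2(\bar P\|Q^N)=\mathrm E\Big(1+\frac12\int_0^1\frac{\zeta\zeta'}{1-\nu^2}\,dx\Big)^N\le\prod_{j=1}^J\mathrm E\,e^{a_j\zeta_j\zeta_j'},
$$

where $a_j=\frac N2\int_{B_j}(1-\nu^2)^{-1}dx\le N/J$.

We have $\mathrm E\zeta_j=0$, $\mathrm E\zeta_j^2\le s^2/p$ and $|a_j\zeta_j\zeta_j'|\le4h^2/(Jp^2)\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain

$$
\chi^2(\bar P\|Q^N)\le\exp\{16h^4/(Jp^2)\}-1<0.01 .
$$

The total variation distance between $\bar P$ and $Q^N$ is thus at most $0.05$, and $\mathrm E_\xi P_\xi^N(E^c)\ge0.1$. So $P_\xi^N(E^c)\ge1/20$ with probability at least $1/20$. On $E^c$ the error under $P_\xi$ is at least $s/10$, which gives (7). ∎

Each window $\{N:h^2\le Ns^2<4h^2\}$ has mass between $1$ and $2$. Wherever $\xi=0$, the perturbation preserves the equality $\nu=\mu$.

**Proof of (i).** Fix $h\ge\max(h_0,20)$ with $e^{-(h/10-2)^2/4}+e^{-h^2}<1/20$, and put $\epsilon_0=e^{-h^2}$. Then (7) implies that (3) fails at $P_\xi$. Choose $c_0$ so that $L\le c_0\sqrt J$ implies $Lp\le1/1280$.

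For $l\le L$, set $s_l=2^{-l}p/4$. The corresponding windows $\mathcal W_l$ are disjoint and lie below $4^LJ$. Take independent perturbations $\zeta_l$ as in Lemma 2 and independent fair coins $\beta_l\in\{0,1\}$. Define a random law by

$$
\mu=\sum_l\beta_ls_l,\qquad \nu=\sum_l\beta_l\zeta_l .
$$

Both are bounded by $1/4$.

Fix $N\in\mathcal W_l$ and condition on everything except $(\beta_l,\zeta_l)$. If (3) fails when $\beta_l=0$, it fails with conditional probability at least $1/2$. Otherwise Lemma 2 shows that it fails with conditional probability at least $1/40$. The mass of failures within the windows therefore has expectation at least $L/40$, and it never exceeds $2L$.

By Markov's inequality, the random law lies outside $\mathcal Q_J$ with probability at most $8Lp\le1/160$. Some realization in $\mathcal Q_J$ thus has failure mass at least $L/40-2L/160=L/80$. ∎

**Proof of (ii).** Start from $P_0=P_{0,0}$ and $M_0=1$. Given $P_{l-1}\in\bigcup_s\mathcal Q_{2^s}$, put $h_l=h_0+l$. Choose a power of two $J_l$, larger than those already used, with $p_l=50h_l^2/\sqrt{J_l}\le2^{-l}/1280$. Then choose $s_l$ so small that:

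- $M_{l-1}s_l/p_l\le2^{-l}/40$;
- the window $\mathcal W_l$ lies beyond $M_{l-1}$;
- (3) holds at $P_{l-1}$, with $\epsilon=e^{-h_l^2}$, on a subset of $\mathcal W_l$ of mass at least $1/2$.

The last requirement can be met because the failures at $P_{l-1}$ have finite mass. Put $M_l=\max\mathcal W_l$.

By Lemma 2, the set of $N\in\mathcal W_l$ satisfying (7) has expected mass at least $1/40$. The set $\{\xi=1\}$ has length above $2^{-l}/8$ with probability at most $1/160$. We can therefore fix $\xi$ so that this length is at most $2^{-l}/8$ and (7) holds on a set $\mathcal N_l\subseteq\mathcal W_l$ of mass at least $1/80$. Call the perturbed law $P_l$. It lies in $\mathcal Q_{J_l}$, so the induction continues.

The parameters converge uniformly to those of a law $P=P_{\mu,\nu}$. Step $l'$ changes the estimand, and the law of one observation in total variation, by at most $s_{l'}/p_{l'}$. For $N\le M_l$, the first requirement therefore gives

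$$
\|P^N-P_l^N\|_{\mathrm{TV}}\le1/40,\qquad \sqrt N|\tau(P)-\tau(P_l)|\le1 .
$$

Hence $\mathrm{pr}_P(\sqrt N|\widehat\tau-\tau|\ge h_l/10-1)\ge1/40$ for $N\in\mathcal N_l$. The set $\mathcal N=\bigcup_l\mathcal N_l$ has infinite mass, and $h_l\to\infty$. ∎
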